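\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ev}{\ell}
\newcommand{\evp}{\ell^{+}}

\title{Does the grand coalition form in a public-good game?\\[4pt]
\large Perpetual rotation among patient players under nested binding agreements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the process of nested binding agreements of \citet{H26} in the standard public-good game. Players are identical, benefits are linear, costs are smooth and strictly convex, and signatories share the per-period surplus of an agreement equally. Every merger raises the payoff of every player. Nevertheless the grand coalition need not form.

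Under unilateral termination, for every such cost function and all sufficiently large numbers of players, we construct a single process that is an equilibrium at all discount factors close to one and in which the global agreement is never signed. From every initial state it enters a cycle that loses a fraction of the first-best payoff bounded away from zero in the number of players. For suitable isoelastic costs this fraction is arbitrarily close to one. With quadratic costs, a cycle exists for any number of players from $46$ on. Large games also cycle under unanimous termination, in equilibria whose off-cycle probabilities depend on the discount factor. With at most four players no equilibrium cycles, and some equilibrium always reaches the grand coalition. These constructions use the freedom that the equilibrium axioms leave over waiting times. In a heterogeneous six-player game with unilateral termination and a small discount factor, we also obtain a cycle on which the probabilities are exactly those of the Heitzig--Kornek rule.
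\end{abstract}

\section{Introduction}

\subsection{The question}

Suppose that binding agreements can be built on top of one another, and that each new agreement benefits everybody, signatories and outsiders alike. It is natural to expect full cooperation in the end. Free-riding may decide who joins when and on what terms, but there is always a further agreement from which all would gain.

This expectation supports the bottom-up approach to climate policy. \citet{HK18} model the linking of carbon markets as a Markov process on hierarchies of agreements, and find numerically that a global market emerges. \citet{H26} gives the process an axiomatic form. He proves that the grand coalition persists once it is signed, and asks whether it must be signed. He calls this the question of \emph{arrival} and leaves it open. The case he singles out combines per-period surplus sharing, unilateral termination and a discount factor near one.

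His evidence suggests that failure would need unusual payoffs. His one cycling example, obtained under an earlier definition of equilibrium, has pairs of players seizing a rent from each other. His numerical search over four-player public-good and Cournot games finds no cycle at all.

We ask whether arrival is guaranteed in the public-good game itself. It is not, for any smooth strictly convex cost function, once there are enough players and they are patient enough. The failure needs no negative externality, no unprofitable merger and no asymmetry in the primitives.

\subsection{Related models}

\emph{Public goods.}
With one coalition and free exit, stable coalitions are small \citep{CS93,B94}. \citet{GPRZ26} study a Markov process of entry to and exit from a single coalition. Its transitions are driven by current payoffs and can have periodic classes. \citet{RV01} allow several coalitions and far-sighted players in the game that we use, and find that full cooperation may fail. Their coalitions cannot merge once formed. \citet{H11} introduces hierarchical agreements, which remove that restriction, and shows in examples that they can restore efficiency.

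\emph{Ongoing negotiation.}
\citet{GJ05} and \citet{HR07} show that externalities can sustain inefficiency even when negotiation never ends, and they give conditions for long-run efficiency. Their proposers choose the transfers. Here transfers follow a fixed rule, so only finitely many divisions of the first-best payoff are available, and our main construction exploits this. The dynamic framework is that of \citet{KR03}, who also discuss cyclical equilibria.

\emph{Far-sighted stability.}
Our movers compare their present payoff with the payoff to which a sequence of moves eventually leads. This is the idea of indirect dominance \citep{Har74,C94}, with the final state replaced by an average over a cycle. We pass from averages to discounted values by the expansion of \citet{Bl62}. Lemma~\ref{lem:undo} is the reversal and shadow argument of \citet{H26}. We include the short proofs of both.

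\subsection{On the discount factor}

The axioms require certain moves to have positive probability, but they do not say how large it must be. A process may therefore slow down as the discount factor $\delta$ tends to one, and a slow process makes patient players act like impatient ones. A family of cycling equilibria indexed by $\delta$ need not tell us much about patience.

Our main result, Theorem~\ref{thm:main}, avoids this objection. It fixes the transition matrix first and then lets $\delta\to1$. In the limit the players are arbitrarily patient relative to every waiting time, on the cycle and off it.

\subsection{The story in outline}

\emph{Somebody must go first.}
A player who joins a large coalition late keeps the advantage she had as a free-rider, because surplus is measured from the state in which she signs. Not everybody can be late. In any group, some member joins no later than the others, and this bounds what one hierarchy can give to all of them (Lemma~\ref{lem:first}).

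\emph{Taking turns does better.}
A group whose members take turns at going first can exceed that bound on average. It can do so even while some other players never join at all.

\begin{example}[Forty-six countries]
Let each of $46$ countries receive $\sum_jq_j-q_i^2/2$. Thirty-eight found a club. Three pairs then accede, one pair first and the other two together. The last two countries form a bloc of their own. A member of the first pair receives about $1583.3$ per period, and a member of a later pair about $1698.8$. If the pairs take turns, each of their members averages about $1660.3$, while the two holdouts receive $1938$. No state, grand or otherwise, gives more than $1660$ to all eight non-founders.
\end{example}

\emph{Nothing is then stable.}
If players expect turns to be taken, then in every state with an agreement some signatory receives less than she expects in the long run, and she withdraws. To complete the construction, each step of dismantling and rebuilding must benefit those who take it, and the state must record whose turn comes next. A few two-player agreements keep that record.

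\subsection{A map of the results}

Table~\ref{tab:map} lists the results on arrival. Section~\ref{sec:rot} reduces the construction of a cycling equilibrium to inequalities between static payoffs, and Section~\ref{sec:fails} verifies them.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Statement & Game & Termination & $\delta$\\
\midrule
Prop.~\ref{prop:arrive} & some equilibrium arrives & monotone & either & all\\
Thm~\ref{thm:four} & no equilibrium cycles & monotone, $n\le4$ & either & all\\
\midrule
Thm~\ref{thm:main} & one fixed process never arrives & symmetric, $n$ large & unilateral & near $1$\\
Thm~\ref{thm:unan} & some equilibrium cycles & symmetric, $n$ large & unanimous & near $1$\\
Thm~\ref{thm:six} & a cycle obeys the favourite rule & one game, $n=6$ & unilateral & small\\
\bottomrule
\end{tabular}
\caption{``Monotone'' is Condition~\ref{cond:mono}. ``Symmetric'' is the public-good game of Definition~\ref{def:game}, with any admissible cost function. Theorem~\ref{thm:six} uses unequal bargaining weights.}\label{tab:map}
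\end{table}

\section{The model}

States, moves and equilibrium are those of \citet[Section~2]{H26}.

\subsection{States and moves}

There is a set $N$ of $n\ge2$ players. A \emph{state} $x$ is a family of subsets of $N$, called \emph{agreements}, each with at least two members and any two of them nested or disjoint. A \emph{signatory} is a member of some agreement. The maximal agreements and the remaining singletons are the \emph{blocks} of $x$. They form a partition $P(x)$ of $N$. A state is \emph{grand} if it contains $N$.

\begin{definition}[Moves]
A move $m$ at $x$ has a target $\tau(m)$ and a set $R(m)$ of \emph{relevant} players.
\begin{description}
\item[Merge.] A union $K$ of two or more blocks is added to $x$, and $R(m)=K$.
\item[Termination.] An agreement $K\in x$ is deleted along with all agreements that contain it. Under \emph{unilateral} termination, $R(m)$ consists of any one member of $K$. Under \emph{unanimous} termination, $R(m)$ is the block containing $K$.
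\item[Stay.] The target is $x$, and $R(m)$ consists of any one player.
\end{description}
Merges and terminations are the \emph{moving} moves.
\end{definition}

\subsection{Payoffs}

Let $v(K;P)$ be the worth of block $K$ in partition $P$, and let $w_i>0$ be bargaining weights that sum to one. A singleton block receives its worth. If $K\in x$ is a block and $i\in K$, then $i$ receives per period
\begin{equation}\label{eq:share}
\pi_i(x)=\pi_i(x\setminus\{K\})+\frac{w_i}{\sum_{j\in K}w_j}\Big(v(K;P(x))-\sum_{j\in K}\pi_j(x\setminus\{K\})\Big).
\end{equation}
This determines $\pi$ by induction on the number of agreements. Put $V(x)=\sum_i\pi_i(x)$, and let $V^*$ be its value at the grand states.

\begin{condition}[Monotonicity]\label{cond:mono}
Every merge strictly raises $\pi_i$ for every $i\in N$.
\end{condition}

A termination can be undone by successive merges. Under Condition~\ref{cond:mono} it therefore strictly lowers every player's payoff.

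\begin{definition}[The symmetric public-good game]\label{def:game}
A cost function $c$ is \emph{admissible} if it is $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $c(0)=c'(0)=0$, $c''>0$ on $(0,\infty)$ and $\sup c'>1$. Player $i$ contributes $q_i\ge0$ and receives, before transfers,
\[
\frac1n\sum_{j\in N}q_j-c(q_i).
\]
Each block maximises its joint payoff, and the result is its worth. The weights are equal.
\end{definition}

The factor $1/n$ keeps first-best contributions independent of $n$. For quadratic or other isoelastic costs it only rescales the payoffs.

\subsection{Evaluations and equilibrium}

A \emph{process} is a transition matrix $p$ on the states. Given $\delta\in(0,1)$, its evaluations solve
\begin{equation}\label{eq:bellman}
\ev_i(x)=(1-\delta)\pi_i(x)+\delta\evp_i(x),\qquad \evp_i(x)=\sum_yp_{x\to y}\ev_i(y).
\end{equation}
At $x$, player $i$ ranks states by $\ev_i$, and ranks $x$ above any other state of equal value.

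\begin{definition}[Rationality]
A move $m$ at $x$ is \emph{profitable} if $\ev_i(\tau(m))\ge\evp_i(x)$ for all $i\in R(m)$. It is \emph{dominated} by a move $m'$ at $x$ if $R(m')\subseteq R(m)$ and all members of $R(m')$ rank $\tau(m')$ strictly above $\tau(m)$. It is \emph{rational} if it is profitable and undominated. A rational move is a \emph{favourite} of $i\in N$ if she ranks no rational move's target strictly above its target.
\end{definition}

\begin{definition}[Equilibrium]
A process is an \emph{equilibrium} if the following hold at every state $x$.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} If $y\ne x$ and $p_{x\to y}>0$, then $y$ is the target of a rational move.
\item\label{E2} If some moving move is rational, then $p_{x\to x}<1$.
\item\label{E3} The target of every favourite has positive probability.
\end{enumerate}
\end{definition}

By a \emph{closed class} we mean a closed communicating class of $p$.

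\section{Preliminaries}

\subsection{Benefits and burdens}

This subsection concerns the symmetric game. The \emph{mass} of a set $K$ is $s_K=|K|/n$. Each member of a block of mass $s$ contributes $q(s)=(c')^{-1}(s)$, the unique maximiser of $sq-c(q)$. Define
\[
f(s)=sq(s),\qquad \kappa(s)=c(q(s)),\qquad F(s)=s\kappa(s),\qquad u(s)=f(s)-\kappa(s).
\]
These functions are continuous and strictly increasing, and vanish at $0$. On $(0,1]$ they are $C^1$, with $\kappa'=sq'$ and $u'=q$. Both $f$ and $F$ are superadditive, and $\kappa(s)\le f(s)=o(s)$ as $s\to0$.

The \emph{children} of an agreement $K\in x$ are the maximal agreements strictly inside $K$, together with the singletons of $K$ that these do not cover. Put
\[
B(x)=\sum_{K\in P(x)}f(s_K),\qquad d_K=\frac1{s_K}\Big(F(s_K)-\sum_{L\text{ child of }K}F(s_L)\Big)>0 .
\]

\begin{lemma}[Burden decomposition]\label{lem:burden}
In the symmetric game:
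\begin{enumerate}[label=(\alph*)]
\item $\pi_i(x)=B(x)-t_i(x)$, where $t_i(x)=\kappa(1/n)+\sum_{K\in x,\,K\ni i}d_K$ is the \emph{burden} of $i$. The average burden in a block $K$ is $\kappa(s_K)$.
\item Condition~\ref{cond:mono} holds.
\item $V^*=nu(1)$. If no block of $x$ has mass above $s<1$, then $V(x)/n\le q(s)-\kappa(s)<u(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define payoffs by the stated formula. Induction over the children shows that burdens in a block $K$ average $\kappa(s_K)$, so each block receives its worth. A merge changes the payoffs of all its members by the same amount. These two properties give \eqref{eq:share} with equal weights.

(b) When blocks $L$ merge into $K$, an outsider gains $\sum_Ls_L(q(s_K)-q(s_L))>0$. A member gains
\begin{equation}\label{eq:gain}
\sum_L\frac{s_L}{s_K}\Big[u(s_K)-\big(s_Kq(s_L)-\kappa(s_L)\big)\Big].
\end{equation}
Each bracket is positive because $q(s_K)$ uniquely maximises $s_Kq-c(q)$.

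(c) We have $V(x)/n=\sum_{K\in P(x)}s_K\big(q(s_K)-\kappa(s_K)\big)$, and $(q-\kappa)'=(1-s)q'>0$ on $(0,1)$.
\end{proof}

Let $\Phi(s)$ be the supremum of $\sum_lF(s_l)$ over finite families with $0\le s_l\le s$ and $\sum_ls_l=1$. Put
\[
U(s)=u(1)+\Phi(s).
\]
This function is non-decreasing. If $F$ is convex and $s\ge1/2$, then $\Phi(s)=F(s)+F(1-s)$.

\begin{lemma}[Somebody must go first]\label{lem:first}
Let $1/2<s<1$ and let $x$ be a state. Let $L$ be the smallest agreement of $x\cup\{N\}$ with mass greater than $s$. Then $\pi_i(x)\le U(s)$ for every $i\in L$.
\end{lemma}

\begin{proof}
By monotonicity we may assume $N\in x$. The agreements of mass greater than $s$ form a chain from $L$ to $N$. The children of members of this chain that are not themselves in it partition $N$, and each has mass at most $s$. Summing over the chain gives, for $i\in L$,
\[
t_i(x)\ge\sum_{K\supseteq L}d_K\ge\sum_{K\supseteq L}s_Kd_K\ge F(1)-\Phi(s),
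\]
because the last sum telescopes. Finally $B(x)=f(1)=u(1)+F(1)$.
\end{proof}

\subsection{Three facts about processes}

A relevant player's stay dominates a moving move unless she values its target strictly above the present state. So a rational moving move strictly raises $\ev_i$ for all its relevant players.

\begin{lemma}[No immediate undoing]\label{lem:undo}
Let $p$ satisfy \ref{E1}, and suppose the merge from $z$ to $x=z\cup\{K\}$ has positive probability. Then no termination of an agreement $L\subseteq K$ is rational at $x$. In particular, a grand state that is entered from another state is absorbing.
\end{lemma}

\begin{proof}
Suppose that such a termination $m$, with target $y$, is rational. Then $R(m)\subseteq K$, and $\ev_i(y)>\ev_i(x)>\ev_i(z)$ for $i\in R(m)$. Hence $y\ne z$, so $L\ne K$. But then $L$ can already be terminated at $z$, with target $y$ and a relevant set contained in $R(m)$. That move dominates the merge, a contradiction.
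\end{proof}

\begin{lemma}[Patient comparisons]\label{lem:bias}
Let $p$ have a single closed class, with stationary distribution $\mu$. Put $a_i=\sum_x\mu(x)\pi_i(x)$, and let $h_i$ solve $h_i=\pi_i-a_i+ph_i$. Write $h_i^+=ph_i$. As $\delta\to1$, for all states $x$ and $y$, we have $\ev_i(x)\to a_i$ and
\[
\frac{\ev_i(y)-\ev_i(x)}{1-\delta}\to h_i(y)-h_i(x),\qquad
\frac{\ev_i(y)-\evp_i(x)}{1-\delta}\to h_i(y)-h_i^+(x).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bellman},
\[
\frac{\ev_i-a_i}{1-\delta}=(I-\delta p)^{-1}(I-p)h_i=h_i-(1-\delta)(I-\delta p)^{-1}ph_i .
\]
The Abel average $(1-\delta)(I-\delta p)^{-1}$ tends to the matrix whose rows all equal $\mu$. So the right-hand side tends to $h_i$ minus a constant.
\end{proof}

\begin{lemma}[Slow completion]\label{lem:slow}
Assume Condition~\ref{cond:mono} and either termination rule, and fix $\delta$. Let a transition matrix be given on a set $C$ of states, possibly empty. Suppose its evaluations satisfy $\ev_i(x)\ne\pi_i(y)$ for all $i\in N$, $x\in C$ and $y\notin C$. Then for every $\eta>0$ it extends to a process such that, at every $y\notin C$, axioms \ref{E1}--\ref{E3} hold and $|\ev_i(y)-\pi_i(y)|<\eta$ for all $i$.
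\end{lemma}

\begin{proof}
Decrease $\eta$ until $2\eta$ is below all the numbers $|\ev_i(x)-\pi_i(y)|$ and all payoff gains from merges. Treat the states $y\notin C$ in increasing order of their number of blocks.

Let $G(y)$ consist of the merges with target outside $C$, and of the moves to states $x\in C$ with $\ev_i(x)>\pi_i(y)$ for all relevant $i$. The evaluations of all these targets are already determined. Let $G'(y)$ be the set of moves in $G(y)$ that no move in $G(y)$ dominates. Give each target of $G'(y)$ probability $\varepsilon_y>0$, and give the remaining probability to $y$. Take $\varepsilon_y$ so small that this remainder is positive and that $\ev_i(y)$ and $\evp_i(y)$ are within $\eta$ of $\pi_i(y)$ for all $i$.

Now consider the finished process. A move in $G(y)$ is worth more than $\pi_i(y)+\eta$ to each relevant $i$. It is therefore profitable, and no stay dominates it. Any other moving move is worth less than $\pi_i(y)-\eta$ to some relevant $i$. It is therefore dominated by her stay, and it cannot dominate a move in $G(y)$. So the rational moving moves are exactly those in $G'(y)$. Their targets and $y$ all have positive probability, which gives \ref{E1}--\ref{E3}.
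\end{proof}

\section{Arrival: when it holds}

\begin{proposition}[Some equilibrium arrives]\label{prop:arrive}
Assume Condition~\ref{cond:mono}. For either termination rule and every $\delta$, there is an equilibrium that is absorbed at a grand state almost surely.
\end{proposition}

\begin{proof}
Use the construction of Lemma~\ref{lem:slow} with $C$ empty. Only merges occur. At a non-grand state some merge has positive probability, since a merge of two blocks cannot be dominated by another merge.
\end{proof}

\begin{theorem}[Four players]\label{thm:four}
Assume Condition~\ref{cond:mono} and $n\le4$. For either termination rule and every $\delta$, each closed class of a process satisfying \ref{E1} is a single state.
\end{theorem}

\begin{proof}
Suppose $C$ is a closed class with at least two states. By Lemma~\ref{lem:undo} it contains no grand state.

Suppose $x\in C$ has a block $K$ of three players, so that $n=4$. A termination at a non-grand state cannot leave such a block. Hence $x$ is entered by the merge that creates $K$. By Lemma~\ref{lem:undo} it can then be left only for a grand state, which is impossible. So all agreements occurring in $C$ are pairs.

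Among such states, moves connect $\emptyset$ with each $\{J\}$, and connect $\{J\}$ with $\{J,J'\}$, where $J'$ is the complementary pair. By Lemma~\ref{lem:undo} no connection is used in both directions. Therefore $C$ contains some $z=\{J,J'\}$. Name the pairs so that $z$ is entered from $\{J\}$. Then the transitions
\[
\emptyset\to\{J\}\to z\to\{J'\}\to\emptyset
\]
all have positive probability, and each of the three middle states has no other exit. At each of those states the evaluation is a proper convex combination of the static payoff and the next state's evaluation.

Let $i\in J$ be relevant to a rational termination of $J$ at $z$. Then $\ev_i(\{J'\})>\ev_i(z)$, and hence $\ev_i(z)>\pi_i(z)$. By monotonicity, $\pi_i(z)$ exceeds both $\pi_i(\{J'\})$ and $\pi_i(\{J\})$. It follows that
\[
\ev_i(\emptyset)>\ev_i(\{J'\})>\ev_i(z)>\ev_i(\{J\}).
\]
So the merge creating $J$ at $\emptyset$ is not rational, a contradiction.
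\end{proof}

\citet[Theorem~4.5]{H26} shows that the absorbing states of an equilibrium are grand, subject to a no-ties criterion in the unilateral case. With that result, Theorem~\ref{thm:four} gives arrival. The heterogeneous public-good games in his numerical search are monotone and have four players, so that part of the search could not have found a cycle.

\section{Rotations}\label{sec:rot}

Throughout this section we assume Condition~\ref{cond:mono}. Let $C=\{x_1,\dots,x_\nu\}$ consist of distinct non-grand states, indexed cyclically, and let $m_k$ be a moving move from $x_k$ to $x_{k+1}$. Let $\mu$ be a probability vector on $C$, in which zero entries are allowed. The \emph{claim} of player $i$ is
\[
a_i=\sum_k\mu_k\pi_i(x_k).
\]
She is \emph{short} at a state $y$ if $\pi_i(y)<a_i$.

\begin{definition}[Rotation]\label{def:rot}
These data form a \emph{rotation} if:
\begin{enumerate}[label=(R\arabic*)]
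\item\label{R1} every member of $R(m_k)$ is short at $x_k$;
\item\label{R2} every move from a state of $C$ to a state $y\notin C$ has a relevant player who is short at $y$;
\item\label{R3} every moving move from $x_k$ to $x_l\ne x_{k+1}$ has a relevant player who is also relevant to each of $m_l,m_{l+1},\dots,m_{k-1}$.
\end{enumerate}
The rotation is \emph{global} if, in addition, every state other than $\emptyset$ has a short signatory, and some state of $C$ consists of one pair whose members are short at $\emptyset$.
\end{definition}

All payoff requirements are strict inequalities, so they survive small changes of $\mu$. We may therefore assume that every $\mu_k$ is positive and that
\begin{equation}\label{eq:generic}
a_i\ne\pi_i(y),\qquad \sum_{k\in E}\mu_k\big(\pi_i(x_k)-a_i\big)\ne0
\end{equation}
for every player $i$, state $y$ and non-empty proper arc $E$ of the cycle. Indeed, each requirement excludes the zeros of a polynomial in $\mu$. None of these polynomials vanishes on the whole simplex, because $\pi_i$ differs at consecutive states. For the second one, put weight $1/2$ on the last state of $E$ and $1/2$ on its successor.

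Choose waiting times $T_k>1$ proportional to $\mu_k$, and set
\begin{equation}\label{eq:pC}
p_{x_k\to x_{k+1}}=1/T_k,\qquad p_{x_k\to x_k}=1-1/T_k .
\end{equation}
The stationary distribution is $\mu$. Define $h_i$ on $C$ by $h_i(x_1)=0$ and
\[
h_i(x_{k+1})-h_i(x_k)=T_k\big(a_i-\pi_i(x_k)\big).
\]
The increments sum to zero, so $h_i$ is well defined. It solves the equation in Lemma~\ref{lem:bias}, and its values are distinct by \eqref{eq:generic}. By \ref{R1} and that lemma, for all $\delta$ close to one,
\begin{equation}\label{eq:forward}
\ev_i(x_{k+1})>\ev_i(x_k)\qquad\text{for all $k$ and all } i\in R(m_k).
\end{equation}

\begin{lemma}[Equilibrium on the cycle]\label{lem:oncycle}
Let a process extend \eqref{eq:pC} and satisfy \eqref{eq:forward}. Suppose every move from a state $x_k$ to a state $y\notin C$ has a relevant player $i$ with $\ev_i(y)<\ev_i(x_k)$. Then \ref{E1}--\ref{E3} hold at every state of $C$.
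\end{lemma}

\begin{proof}
Consider a move at $x_k$ whose target is neither $x_k$ nor $x_{k+1}$. Some relevant player values its target strictly below $x_k$. This is the hypothesis if the target is outside $C$, and it follows from \ref{R3} and \eqref{eq:forward} otherwise. Such a move is dominated by a stay. It cannot dominate $m_k$, since that player would then be relevant to $m_k$ and would prefer $x_{k+1}$.

By \eqref{eq:forward}, no stay dominates $m_k$ either. Also $m_k$ is profitable, because $\evp_i(x_k)$ lies between $\ev_i(x_k)$ and $\ev_i(x_{k+1})$. So $m_k$ is rational, and every rational move has target $x_k$ or $x_{k+1}$. Both have positive probability.
\end{proof}

\begin{proposition}[Rotations are closed classes]\label{prop:local}
Under either termination rule, a rotation is a closed class of some equilibrium for every $\delta$ close enough to one. The probabilities on $C$ can be taken independent of $\delta$.
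\end{proposition}

\begin{proof}
Use \eqref{eq:pC}, so that $\ev_i(x_k)\to a_i$. By \eqref{eq:generic}, Lemma~\ref{lem:slow} applies for $\delta$ close to one. For such $\delta$ and small $\eta$, a player who is short at $y\notin C$ values $y$ below every state of $C$. Now \ref{R2} and Lemma~\ref{lem:oncycle} apply.
\end{proof}

For a global rotation, the whole process can be made independent of $\delta$.

\begin{theorem}[Global rotations]\label{thm:global}
Let termination be unilateral and let $C$ be a global rotation. Then there are a process $p$ and $\delta_0<1$ such that $p$ is an equilibrium for every $\delta\in(\delta_0,1)$. Its only closed class is $C$, and no grand state is entered from another state.
\end{theorem}

\begin{proof}
\emph{Step 1: a route to the cycle.}
Define $p$ and $h$ on $C$ as above. Treat the remaining states one at a time, in increasing order of their number of agreements. At each such $y$ we select a move, and call its target $y'$.

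If $y=\emptyset$, select the merge of the pair in Definition~\ref{def:rot}. Otherwise take a signatory $j$ who is short at $y$. Her terminations lead to states with fewer agreements, where $h$ is already defined. Select the one whose target maximises $h_j$.

Let $y$ move to $y'$ with probability $1/T_y$ and stay otherwise. For every $i$ put
\[
h_i(y)=h_i(y')+T_y\big(\pi_i(y)-a_i\big),\qquad
h_i^+(y)=h_i(y')+(T_y-1)\big(\pi_i(y)-a_i\big).
\]
By \eqref{eq:generic} we can take $T_y>1$ so large that the following holds for every $i$. If $i$ is short at $y$, both numbers lie strictly below all previously defined values of $h_i$ and $h_i^+$. If she is not, both lie strictly above all those values.

The resulting process $p^0$ has $C$ as its only closed class. It satisfies $h_i=\pi_i-a_i+p^0h_i$ and $h_i^+=p^0h_i$. Moreover, for every $i$,
\begin{equation}\label{eq:noties}
h_i(z)\ne h_i(z')\quad(z\ne z'),\qquad h_i(z)\ne h_i^+(y)\quad(y\notin C,\ z\text{ arbitrary}).
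\end{equation}

\emph{Step 2: the selected moves are rational in the limit.}
Call a move at $y\notin C$ \emph{$h$-rational} if it is rational when $(h,h^+)$ replaces $(\ev,\evp)$. Each player $i$ relevant to the selected move is short at $y$. So $h_i(y')$ exceeds both $h_i(y)$ and $h_i^+(y)$, and the move is profitable and not dominated by a stay.

A selected termination could otherwise be dominated only by another termination of the same player, and we chose her best one. For the merge of a pair at $\emptyset$ there is no other candidate dominator. Hence the selected move is $h$-rational.

\emph{Step 3: adding the other rational moves.}
At each $y\notin C$, shift probability $\varepsilon$ from $y$ to each target of an $h$-rational moving move. For small $\varepsilon>0$ this defines a process $p^\varepsilon$ with positive diagonal. Its only closed class is still $C$, and the claims are unchanged.

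Let $h^\varepsilon_i$ solve $h_i^\varepsilon=\pi_i-a_i+p^\varepsilon h_i^\varepsilon$ and agree with $h_i$ on $C$. The restriction of $I-p^\varepsilon$ to the transient states is invertible, also at $\varepsilon=0$. So $h^\varepsilon$ exists and tends to $h$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that all comparisons in \eqref{eq:noties} keep their signs, and put $p=p^\varepsilon$.

\emph{Step 4: patient players.}
By Lemma~\ref{lem:bias}, the corresponding comparisons of $\ev$ and $\evp$ have the same signs for all $\delta$ close to one. At $y\notin C$ the rational moves are then exactly the $h$-rational ones. The support of $p_{y\to\cdot}$ consists of their targets and $y$, so \ref{E1}--\ref{E3} hold at $y$.

By Step~1, a player who is short at $y\notin C$ values $y$ below every state of $C$. Hence \ref{R2} and Lemma~\ref{lem:oncycle} give the axioms on $C$. No state is absorbing, so the last assertion follows from Lemma~\ref{lem:undo}.
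\end{proof}

\section{Arrival: when it fails}\label{sec:fails}

\subsection{Unilateral termination}

\begin{theorem}[Patient players need not arrive]\label{thm:main}
Consider the symmetric public-good game under unilateral termination.
\begin{enumerate}[label=(\alph*)]
\item For every admissible $c$ there are $n_0$ and $\lambda>0$ such that, for each $n\ge n_0$, there are a process $p$ and $\delta_0<1$ with these properties:
\begin{enumerate}[label=(\roman*)]
\item $p$ is an equilibrium for every $\delta\in(\delta_0,1)$;
\item $p$ has exactly one closed class $C$, which is a cycle of non-grand states traversed with random waiting times, and no grand state is entered from another state;
\item $V(x)\le(1-\lambda)V^*$ for all $x\in C$.
\end{enumerate}
\item If $c(q)=q^2/2$, then (i) and (ii) can be achieved for every $n\ge46$, with $|C|=27$.
\item For every $\lambda\in(0,1)$ there is an isoelastic cost $c(q)=\frac{k}{k+1}q^{1+1/k}$ for which (a) holds with that $\lambda$.
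\end{enumerate}
\end{theorem}

We first describe the cycle and reduce the theorem to two inequalities. Partition $N$ into a set $O$ of \emph{founders}, equally large sets $S_1,\dots,S_r$ of \emph{latecomers}, and a set $Z$ of \emph{holdouts}. Assume $r\ge2$, $|O|>n/2$, $|S_j|\ge2$ and $|Z|\ge2$. Put
\[
A_j=O\cup S_j,\qquad M=N\setminus Z,
\]
and write $s_A$ for the common mass of the $A_j$. Choose pairs $I_j\subseteq S_j$ and distinct pairs $J_j\subset O$. They record whose turn it is.

The cycle has $r$ phases, indexed modulo $r$. Phase $j$ runs as follows, with any member of the named agreement carrying out a termination.
\[
\begin{array}{lll}
\toprule
&\text{state}&\text{move}\\
\midrule
x_1^j&\{I_j\}&\text{sign }J_j\\
x_2^j&\{I_j,J_j\}&\text{sign }O\\
x_3^j&\{I_j,J_j,O\}&\text{sign }A_j\\
x_4^j&\{I_j,J_j,O,A_j\}&\text{sign }M\\
x_5^j&\{I_j,J_j,O,A_j,M\}&\text{sign }Z\\
x_6^j&\{I_j,J_j,O,A_j,M,Z\}&\text{terminate }I_j\\
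x_7^j&\{J_j,O,Z\}&\text{sign }I_{j+1}\\
x_8^j&\{I_{j+1},J_j,O,Z\}&\text{terminate }Z\\
x_9^j&\{I_{j+1},J_j,O\}&\text{terminate }J_j\text{, reaching }x_1^{j+1}\\
\bottomrule
\end{array}
\]
Call $x_6^j$ a \emph{peak}, and let $\mu$ be uniform on the peaks. Let $\chi$ be the gain of each member of $M$ from signing $M$ at $x_4^j$. By \eqref{eq:gain} it does not depend on $j$, and it would be the same with $Z$ in force.

\begin{proposition}\label{prop:turns}
This cycle is a global rotation provided that
\begin{align}
a_i&>\max\{U(s_O),\ f(s_A)+f(1-s_A)\}\quad\text{for all }i\notin O,\label{eq:A}\\
\chi&>2\kappa(2/n).\label{eq:B}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: when non-founders are short.}
Call a block \emph{large} if it has more members than $O$. We need four facts.
\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} In a state without a large block, every non-founder is short. In any state, a large block contains a short player. Both follow from \eqref{eq:A} and Lemma~\ref{lem:first} with $s=s_O$. In the first case $L=N$. In the second, $L$ lies in the block and must contain a non-founder.
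\item\label{N2} If some $A_j$ is a block, every non-founder is short. Indeed $\pi_i\le B\le f(s_A)+f(1-s_A)$.
\item\label{N3} The members of $S_j$ are short at $x_6^j$, by Lemma~\ref{lem:first} with $L=A_j$.
\item\label{N4} The holdouts are short at $x_5^j$, and if a proper subset $K$ of $Z$ merges there, its members are short at the target. Indeed, all holdouts receive the same payoff at all peaks, and this is their claim. It is also their average payoff whenever the blocks are $M$ and $Z$. By monotonicity their average is lower when $M$ is a block and $Z$ is split. The members of $K$ receive at most that average.
\end{enumerate}

\emph{Step 2: when founders are short.}
Let $b$ be the founders' average payoff at a peak. Their payoffs there differ by less than $\kappa(2/n)$, so $a_i>b-\kappa(2/n)$ for $i\in O$.

Call a state \emph{plain} if zero or more merges turn it into a state that consists of $O,I_l,A_l,Z$, for some $l$, and of agreements inside $O$. In the latter state the founders average $b-\chi$, by Lemma~\ref{lem:burden}(a). In a plain state they therefore average at most $b-\chi$. With \eqref{eq:B} this gives two facts.
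\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If a plain state has no agreement strictly inside $O$ except possibly one pair, then all founders are short. Each receives less than $b-\chi+\kappa(2/n)$.
\item\label{F2} If $O$ is a union of blocks of a plain state, then every largest one of these blocks contains a short player. Such a block has the highest average burden, so its average payoff is at most $b-\chi$.
\end{enumerate}

\emph{Step 3: condition \ref{R1}.}
The founders who move at $x_1^j,\dots,x_4^j$ and $x_9^j$ are short by \ref{F1}. The non-founders who move at $x_3^j$, $x_7^j$ and $x_8^j$ are short by \ref{N1}. Those who move at $x_4^j$, $x_5^j$ and $x_6^j$ are short by \ref{N2}, \ref{N4} and \ref{N3}, respectively.

\emph{Step 4: condition \ref{R2}.}
A termination that leaves the cycle leads to a state without $M$. That state is plain, and has at most one agreement strictly inside $O$, which is a pair. It has no large block other than possibly $A_j$. So everybody is short there, by \ref{F1}, \ref{N1} and \ref{N2}.

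Now let a merge leave the cycle by creating $K$. If $K$ is large, \ref{N1} applies. Suppose it is not, so that the source is not a peak. At $x_5^j$ we then have $K\subsetneq Z$, and \ref{N4} applies. At $x_4^j$ the set $K$ is disjoint from $A_j$, and \ref{N2} applies. From any other source the target has no large block, so \ref{N1} applies unless $K\subseteq O$. In that remaining case the source is $x_1^j$ or $x_2^j$. The target is plain and $K$ is a largest block inside $O$, so \ref{F2} applies.

\emph{Step 5: condition \ref{R3}.}
The strict inclusions between states of the cycle are
\[
x_l^j\subset x_k^j\ \ (l<k\le6),\qquad x_7^j\subset x_6^j,\qquad x_7^j\subset x_8^j,\qquad x_1^{j+1}\subset x_9^j\subset x_8^j .
\]
A merge adds one agreement, and a termination removes one chain. So a moving move within the cycle that does not lead to the successor is of one of two kinds.

It may reverse a single step, in which case the two relevant sets intersect. Or it may lead from $x_k^j$ to $x_l^j$, where $l<k\le5$, by terminating the agreement signed at $x_l^j$. Since $J_j\subset O\subset A_j\subset M$, the terminator is then relevant to every step in between.

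\emph{Step 6: the rotation is global.}
Let $x\ne\emptyset$. If some non-founder is a signatory, \ref{N1} supplies a short signatory, whether or not there is a large block. Otherwise all agreements lie in $O$. Then $x$ is plain, and \ref{F2} supplies one. Finally, the members of $I_1$ are short at $\emptyset$ by \ref{N1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:global} and Proposition~\ref{prop:turns}, properties (i) and (ii) follow from \eqref{eq:A} and \eqref{eq:B}.

\emph{Reduction for large $n$.}
Put
\[
\alpha=f(s_M)-\frac{F(s_M)-F(s_A)}{s_M}-\frac{F(s_A)-F(s_O)}{r\,s_A}.
\]
A member of $S_j$ bears $d_M$ at every peak and $d_{A_j}$ at one peak in $r$. The rest of her burden is at most $\kappa(2/n)$. Her claim therefore exceeds $\alpha-\kappa(2/n)$. A holdout's claim is $f(s_M)+u(s_Z)>\alpha$.

Suppose we find $r\ge2$ and real numbers $\beta,\zeta>0$ such that the masses
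\[
s_M=1-\zeta,\qquad s_O=1-\zeta-r\beta>\tfrac12,\qquad s_A=s_O+\beta
\]
satisfy
\begin{equation}\label{eq:limit}
\alpha>\max\{U(s_O),\ f(s_A)+f(1-s_A)\}.
\end{equation}
Take $|S_j|=\lceil\beta n\rceil$ and $|Z|=\lceil\zeta n\rceil$. The actual masses converge to those above, and the founders' mass does so from below. Since $U$ is non-decreasing and the other expressions are continuous, \eqref{eq:A} holds for large $n$. So does \eqref{eq:B}, because the term $L=A_j$ in \eqref{eq:gain} keeps $\chi$ away from zero. No block on the cycle has mass above $1-\zeta$, so Lemma~\ref{lem:burden}(c) gives (iii) with
\begin{equation}\label{eq:loss}
1-\lambda=\frac{q(1-\zeta)-\kappa(1-\zeta)}{u(1)}.
\end{equation}

\emph{Part (a).}
Write $g=F'(1)>0$ and $u_1=u(1)>0$, so that $f'(1)=g+u_1$. We first show that
\begin{equation}\label{eq:Uexp}
U(1-\sigma)\le f(1)-g\sigma+o(\sigma)\qquad(\sigma\to0).
\end{equation}
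Consider a family in the definition of $\Phi(1-\sigma)$, with largest member $s\le1-\sigma$. Its sum is at most $\kappa(s)$, and also at most $F(s)+F(1-s)$. Fix $\epsilon\in(0,g)$. There is $\rho>0$ such that
\[
F(s)+F(1-s)\le F(1)-(g-\epsilon)(1-s)\qquad\text{for }s\ge1-\rho .
\]
For $s<1-\rho$ the sum is at most $\kappa(1-\rho)<F(1)$. For small $\sigma$, it is thus at most $F(1)-(g-\epsilon)\sigma$ in both cases. This proves \eqref{eq:Uexp}.

Choose $r\ge2$ with $r(r-1)>g/u_1$, and choose $0<\theta<g/(2u_1)$. Set $\zeta=\theta\beta$ and let $\beta\to0$. Then
\begin{align*}
\alpha&=f(1)-\beta\big[(g+u_1)\theta+g(r-1)+g/r\big]+o(\beta),\\
U(s_O)&\le f(1)-\beta g(r+\theta)+o(\beta),\\
f(s_A)+f(1-s_A)&=f(1)-\beta(g+u_1)(r-1+\theta)+o(\beta).
\end{align*}
Up to $o(\beta)$, the first line exceeds the second by at least $\beta[g(1-1/r)-u_1\theta]$, and the third by $\beta[u_1(r-1)-g/r]$. Both brackets are positive. So \eqref{eq:limit} holds for small $\beta$.

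\emph{Part (b).}
Take $r=3$ and $|S_j|=|Z|=2$, and write $m=|O|=n-8\ge38$. Multiply all payoffs by $n^2$. A block of $l$ players then provides the benefit $l^2$ at cost $l^2/2$ per member. At a peak,
\[
B=(m+6)^2+4,\qquad d_{I_j}=\tfrac32,\qquad d_{A_j}=3m,\qquad d_M=6m+12+\frac{30}{m+6}.
\]
A latecomer's claim is
\[
B-\tfrac12-d_M-\tfrac13\big(d_{A_j}+d_{I_j}\big)=m^2+5m+27-\frac{30}{m+6},
\]
and a holdout's claim $B-2$ is larger. As $F$ is convex, the two terms on the right of \eqref{eq:A} become
\[
\frac{n^2}2+\frac{m^3+8^3}{2n}=m^2+4m+64\qquad\text{and}\qquad (m+2)^2+36=m^2+4m+40 .
\]
So \eqref{eq:A} reads $m-37>30/(m+6)$, which holds for $m\ge38$. Finally $\chi=2m+16-30/(m+6)>4$, which is \eqref{eq:B}.

\emph{Part (c).}
Here $q(s)=s^k$, $f(s)=s^{k+1}$, $F(s)=\frac k{k+1}s^{k+2}$ and $u(1)=1/(k+1)$. Fix $\theta>0$, set
\[
r=\lceil k^{3/4}\rceil,\qquad \beta=\frac1{kr},\qquad \zeta=\frac\theta k,
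\]
and let $k\to\infty$. Then $s_M^k\to e^{-\theta}$, while $s_A^k$ and $s_O^k$ tend to $e^{-\theta-1}$. Also $s_A/s_M=1-(1+o(1))/k$. Since $F'\le k+2$, the last term of $\alpha$ is $O(r^{-2})=o(1/k)$. Hence
\[
\alpha-f(s_A)=\frac{s_M^{k+1}}{k+1}-s_A^{k+1}\Big(1-\frac k{k+1}\,\frac{s_A}{s_M}\Big)+o(1/k)
=\frac{e^{-\theta}(1-2/e)+o(1)}k .
\]
For large $k$ this exceeds $f(1-s_A)\le((\theta+1)/k)^{k+1}$.

By convexity of $F$ we have $U(s_O)\le f(s_O)+O(1/k)$. On the other hand,
\[
f(s_A)-f(s_O)\ge(k+1)s_O^k\beta=\frac{e^{-\theta-1}+o(1)}r .
\]
As $r=o(k)$, it follows that $U(s_O)<f(s_A)$ for large $k$. So \eqref{eq:limit} holds.

The ratio in \eqref{eq:loss} equals $(1+\theta)(1-\theta/k)^k\le(1+\theta)e^{-\theta}$. We can make it as small as we wish by choosing $\theta$ large and then $k$ large.
\end{proof}

\begin{remark}[Symmetry is not essential]
For fixed $n$, monotonicity and the payoff requirements of a global rotation are finitely many strict inequalities in $\pi$. Properties (i) and (ii) can therefore be achieved for all nearby partition functions and weights, including those of slightly heterogeneous players.
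\end{remark}

\subsection{Unanimous termination}

Requiring unanimity for termination does not restore arrival. Every member of the large coalition must now expect to gain from its dissolution, so we let each of them take a turn outside it.

\begin{theorem}[Unanimity does not suffice]\label{thm:unan}
Consider the symmetric public-good game under unanimous termination. For every admissible $c$ there are $n_0$ and $\lambda>0$ with the following property. For each $n\ge n_0$ and all $\delta$ close enough to one, some equilibrium has a closed class $C$ on which $V\le(1-\lambda)V^*$, and reaches $C$ from $\emptyset$ with positive probability. The class and the probabilities on it are independent of $\delta$. The other probabilities may depend on $\delta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the cycle.}
Put $\bar u=u(1)+\kappa(1)/4$ and $B_\sigma=f(1-\sigma)+f(\sigma)$. Fix $\sigma\in(0,1/2)$ so small that
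\begin{gather}
\min\{B_\sigma-\tfrac23\kappa(1-\sigma),\ B_\sigma-\kappa(\sigma)\}>\bar u,\label{eq:s1}\\
\max\{u(1)+f(\sigma)+\kappa(\sigma),\ f(1)-\kappa(1-\sigma)\}<\bar u,\label{eq:s2}\\
f(\sigma)<u(1)/2<B_\sigma-\kappa(1-\sigma).\label{eq:s3}
\end{gather}
This is possible because all the inequalities hold at $\sigma=0$. In what follows $n$ is large, and $o(1)$ refers to $n\to\infty$ at fixed $\sigma$.

Partition $N$ into a pair $Z$, a set $Y$ of $\lceil\sigma n\rceil$ players, and $O=\{1,\dots,m\}$, indexed modulo $m$. Choose distinct $\xi_1,\xi_2\in Y$. Let $W_1=Y\setminus\{\xi_1\}$, and let $W_j=Y\setminus\{\xi_2\}$ for $j\ne1$. Put
\[
I_j=\{j+1,j+2\},\qquad Y_j=Y\cup\{j\},\qquad K_j=O\setminus\{j\}.
\]
Phase $j$ runs as follows.
\[
\begin{array}{lll}
\toprule
&\text{state}&\text{move}\\
\midrule
x_1^j&\{I_j\}&\text{sign }W_j\\
x_2^j&\{I_j,W_j\}&\text{sign }Y_j\\
x_3^j&\{I_j,W_j,Y_j\}&\text{sign }K_j\\
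x_4^j&\{I_j,W_j,Y_j,K_j\}&\text{sign }Z\\
x_5^j&\{I_j,W_j,Y_j,K_j,Z\}&\text{terminate }I_j\\
x_6^j&\{W_j,Y_j,Z\}&\text{sign }I_{j+1}\\
x_7^j&\{I_{j+1},W_j,Y_j,Z\}&\text{terminate }W_j\\
x_8^j&\{I_{j+1},Z\}&\text{terminate }Z\text{, reaching }x_1^{j+1}\\
\bottomrule
\end{array}
\]
A move changes agreements within one block only. Inspection then shows that a moving move within the cycle either leads to the successor, or reverses one step, or terminates $W_j$ at $x_3^j$. In the last case the members of $W_j$ are relevant to it and to both steps that it undoes. So \ref{R3} holds.

\emph{Step 2: the claims.}
Call $x_5^j$ peak $j$. Let $\mu$ give $1/3$ to each of peaks $1$ and $2$, and spread the last third evenly over the other peaks. Let $s$ and $s'$ be the masses of $K_j$ and $Y_j$. At peak $j$ the members of $K_j$ average
\[
b=u(s)+f(s')+f(2/n)=B_\sigma-\kappa(1-\sigma)+o(1),
\]
and each of them is within $\kappa(2/n)$ of $b$. Since $d_{Y_j}\to0$, the two members of $Y_j\setminus W_j$ receive $B_\sigma+o(1)$, as do those of $Z$. The members of $W_j$ receive $B_\sigma-\kappa(\sigma)+o(1)$.

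Each peak has weight at least $1/(3m)$, whereas $\kappa(2/n)=o(1/n)$. It follows that
\begin{equation}\label{eq:Oclaim}
a_i>b+\kappa(2/n)\qquad(i\in O).
\end{equation}
Call the players in $Y\cup Z\cup\{1,2\}$ \emph{demanding}. By \eqref{eq:s1} their claims exceed $\bar u$. The claims of $\xi_1$ and $\xi_2$ are at least $B_\sigma-\frac23\kappa(\sigma)+o(1)$. Hence the one who belongs to $W_j$, whom we call $\xi$, is short at peak $j$ by a margin bounded away from zero.

\emph{Step 3: condition \ref{R1}, and terminations.}
Consider a state that is contained in a state of the cycle and contains no $K_j$. All payoffs there are at most $f(\sigma)+o(1)$, so everybody is short by \eqref{eq:s3}. At $x_4^j$ the members of $Z$ are short, since their claim is their common peak payoff. At $x_5^j$ all members of $K_j$ are short by \eqref{eq:Oclaim}. This proves \ref{R1}.

It also proves \ref{R2} for every termination whose target contains no $K_j$. Any other termination that leaves the cycle destroys $Y_j$. Then $\xi$ is relevant, and she is short at the target by monotonicity.

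\emph{Step 4: merges.}
Let a merge leave the cycle by creating $K$. Suppose first that the source is $x_4^j$ or $x_5^j$. The block $K_j$ contains player $1$ or $2$. If $K\supset K_j$, that player receives at most $f(1)-\kappa(s)+\kappa(2/n)$, and is short by \eqref{eq:s2}. Otherwise $K$ consists of $Y_j$ and one or both members of $Z$. Then $\xi$ receives $B_\sigma-\kappa(\sigma)+o(1)$ and is short.

At any other source, at most one block has more than two members, and its mass is at most $s'$. All burdens there are at most $\kappa(\sigma)+o(1)$. So the members of $K$ average at most $u(1)+f(\sigma)+o(1)$ at the target, and none exceeds this average by more than $\kappa(\sigma)+o(1)$. By \eqref{eq:s2}, any demanding member of $K$ is short.

If $K$ has no demanding member, then $K\subseteq O\setminus\{1,2\}$, so $s_K<s$. Its average payoff is at most $H(s_K)$, where
\[
H(t)=u(t)+f(s')+(1-s'-t)\,q(2/n).
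\]
Since $u'=q$, this function is non-decreasing for $t\ge2/n$. Also $H(s)=b$. So some member of $K$ receives at most $b$, and is short by \eqref{eq:Oclaim}. This completes \ref{R2}.

\emph{Step 5: conclusion.}
Apply Proposition~\ref{prop:local}. In its completion, the merge creating $I_1$ at $\emptyset$ has positive probability, since both members are short there and no moving move can dominate it. No block on the cycle has mass above $1-\sigma$, so Lemma~\ref{lem:burden}(c) gives $\lambda$.
\end{proof}

\subsection{A cycle under the favourite rule}

So far we have chosen the waiting times, and the process may wait at states where nobody wants it to. The rule of \citet{HK18}, in the form used by \citet[Section~6.4]{H26}, allows no such choice. Each target has probability equal to the total weight of the players who favour it. We call this the \emph{favourite rule}. It too is consistent with a cycle.

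We use the heterogeneous specification of that numerical study, in which $i$ receives $b_i\sum_jq_j-q_i^2/(2\gamma_i)$. Write $b_K$ and $\gamma_K$ for sums over $K$. A member $i$ of block $K$ contributes $\gamma_ib_K$. Merging two blocks $L$ and $L'$ raises total provision by
\[
D(L,L')=b_L\gamma_{L'}+b_{L'}\gamma_L .
\]
The surplus of any merge is positive and independent of the other blocks. By \eqref{eq:share}, members gain their weighted shares of it, and an outsider $i$ gains $b_i$ times the rise in provision. So Condition~\ref{cond:mono} holds.

Take two groups $M=\{H,A_0,A_1\}$ and $M'=\{H',A_0',A_1'\}$ with the following parameters.
\[
\begin{array}{lcccc}
\toprule
&H&A_0,A_1&H'&A_0',A_1'\\
\midrule
(b_i,\gamma_i)&(1,12)&(2,1)&(12,1)&(1,2)\\
w_i&\frac12-2\omega&\omega&\frac12-2\omega&\omega\\
\bottomrule
\end{array}
\]
Call $H$ and $H'$ \emph{heavy}, and the other players \emph{light}. We have
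\begin{equation}\label{eq:D}
D(H,A_j)=25,\qquad D(A_j,M')=24,\qquad D(A_0,A_1)=4,
\end{equation}
and the same holds with the groups exchanged.

At the start of a phase each group is a block, with one inner agreement between its heavy player and a light one. One group is active. Say it is $M$, with inner agreement $\{H,i\}$ and other light player $i'$. Let $y$ be the set of the two agreements of $M'$. The phase is
\[
x_0=y\cup\{\{H,i\},M\}\ \to\ x_1=y\ \to\ x_2=y\cup\{\{H,i'\}\}\ \to\ x_3=y\cup\{\{H,i'\},M\}.
\]
The first step has probability $\omega$, and otherwise the process stays at $x_0$. The other two steps have probability one. At $x_3$ the other group becomes active. Four phases return to the start and give a cycle $C$ of twelve states.

\begin{theorem}[Six players]\label{thm:six}
Let termination be unilateral, let $\omega>0$ be small enough, and let $\omega^{2/3}\le\delta\le2\omega^{2/3}$. Every process that has the above probabilities on $C$ and satisfies \ref{E1} outside $C$ obeys the favourite rule at every state of $C$. For each such $\omega$ and all but finitely many such $\delta$, one of these processes is an equilibrium.
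\end{theorem}

\begin{proof}
All estimates refer to $\omega\to0$ and are uniform in the process. Note that $\delta^2=o(\omega)$ and $\omega=o(\delta)$. A light player gains $\Theta(\omega)$ from a merge that she signs with a heavy player. Every other gain from a merge is $\Theta(1)$. By \eqref{eq:bellman},
\begin{equation}\label{eq:small}
\ev_k(x)=\pi_k(x)+\delta\sum_{x'}p_{x\to x'}\big(\pi_k(x')-\pi_k(x)\big)+O(\delta^2).
\end{equation}
The only numerical facts we use are those in \eqref{eq:D}, so it suffices to treat the displayed phase.

\emph{Evaluations on the cycle.}
At $x_0$ and $x_3$ we have $\ev_k=\pi_k+o(\omega)$. Hence $\ev_k(x_3)>\pi_k(x_2)>\pi_k(x_1)$, and so
\begin{equation}\label{eq:rise}
\ev_k(x_3)>\ev_k(x_2)>\ev_k(x_1)\qquad\text{for all }k.
\end{equation}
Every $k\ne i$ loses $\Theta(1)$ between $x_0$ and $x_1$, so $\ev_k(x_1)<\ev_k(x_0)$. Player $i$ loses only $\Theta(\omega)$, and then free-rides on the next merge. Thus
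\begin{equation}\label{eq:exit}
\ev_i(x_1)=\pi_i(x_0)+25b_i\delta+O(\omega)>\ev_i(x_0).
\end{equation}

\emph{The states $x_1$ and $x_2$.}
The prescribed merge is profitable, with equality. We show that no other move is. Stays, and the return from $x_2$ to $x_1$, are excluded by \eqref{eq:rise}.

For each $k\in M'$, the benchmark $\evp_k$ exceeds her present payoff by $\Theta(1)$. A termination inside $M'$ offers its terminator at most her present payoff plus $O(\delta)$. A merge involving $M'$ offers the same to a light member of $M'$. Neither is profitable.

There remain the merges inside $M$ at $x_1$ that involve $i$. They offer her at most $\pi_i(x_1)+4b_i+O(\delta)$, against $\evp_i(x_1)=\pi_i(x_1)+25b_i+O(\delta)$. So they are not profitable either.

A move that dominated the prescribed merge would be profitable. The prescribed merge is therefore the only rational move, and everybody favours it.

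\emph{The state $x_0$.}
Terminations inside $M'$ lead to the two preceding states of the cycle. Everybody values these below $x_0$, by \eqref{eq:rise} for the previous phase. A termination by $H$ costs her $\Theta(1)$. All these moves are dominated by stays.

Let $z=y\cup\{\{H,i\}\}$ be the target of terminating $M$. Let $z'$ arise from $z$ by merging $\{H,i\}$ with $M'$. At both $z'$ and $x_0\cup\{N\}$, player $i$ receives $\pi_i(x_0)+O(\omega)$, and no single move raises her payoff by more than $O(\omega)$. By \eqref{eq:small} and \eqref{eq:exit}, she values both states below $x_1$. Her termination of $\{H,i\}$ therefore dominates the merge at $x_0$, and it dominates the merge from $z$ to $z'$. Since $z\notin C$, axiom \ref{E1} gives $p_{z\to z'}=0$.

The only merge at $z$ that excludes $i$ is that of $i'$ with $M'$. The only one that excludes $i'$ leads to $z'$. So \eqref{eq:small} yields
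\[
\ev_i(z)\le\pi_i(x_0)+24b_i\delta+O(\omega)<\ev_i(x_1),\qquad
\ev_{i'}(z)\le\pi_{i'}(x_0)-\Theta(\omega)+o(\omega)<\ev_{i'}(x_0).
\]
Hence terminating $M$ is dominated for both $i$ and $i'$.

The termination of $\{H,i\}$ by $i$ is thus undominated, and it is profitable by \eqref{eq:exit}. The stay of $H$ is also profitable and undominated. So the rational targets are $x_0$ and $x_1$. Player $i$ favours $x_1$ and everybody else favours $x_0$. The favourite rule gives the probabilities $\omega$ and $1-\omega$.

\emph{Existence.}
Fix $\omega$. For $x\in C$, the evaluation $\ev_k(x)$ is a rational function of $\delta$. It is not constant, by \eqref{eq:small} and monotonicity. So Lemma~\ref{lem:slow} applies for all but finitely many $\delta$, and gives the axioms outside $C$. We have just verified them on $C$.
\end{proof}

\section{Discussion}

\paragraph{Why the gains are not enough.}
Let $\mu$ be the stationary distribution in Theorem~\ref{thm:main}. Drawing $x$ from $\mu$ and fixing the grand state $x\cup\{N\}$ for ever would give every player more than her claim. This is the observation of \citet[Proposition~6.1(ii)]{H26} that nobody objects to the grand coalition on average. But such a lottery is not a move, and each actual grand state leaves somebody short. The rotation is inefficient, yet no single state Pareto-dominates its long-run payoffs.

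\paragraph{Payoffs do not decide arrival.}
By Proposition~\ref{prop:arrive}, each of our games also has an equilibrium that reaches the grand coalition, at the same discount factor. Whether full cooperation occurs in a large public-good game with patient players therefore depends on beliefs. A prediction that it will occur needs a selection among equilibria, or a different institution.

\paragraph{What the constructions rely on.}
Theorems~\ref{thm:main} and~\ref{thm:unan} concern equilibria in the sense of \ref{E1}--\ref{E3}. Their waiting times vary across states and can be very long. In Theorem~\ref{thm:main} they do not grow with $\delta$, but we give no useful bound on them or on $\delta_0$. We do not claim that these equilibria arise from the bargaining protocol of \citet{H26}. Theorem~\ref{thm:six} removes the choice of waiting times on the cycle, and holds for any behaviour off it that satisfies \ref{E1}. It needs unequal weights and a small discount factor, and the completion we supply need not obey the favourite rule off the cycle.

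\paragraph{Open problems.}
\begin{enumerate}[label=(\arabic*)]
\item Can the symmetric game cycle as $\delta\to1$ when the favourite rule is imposed at every state?
\item What is the least $n$ for which the symmetric quadratic game has a cycling equilibrium under unilateral termination? It lies between $5$ and $46$.
\item Does sharing long-term surplus, in place of per-period surplus, guarantee arrival in public-good games?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Barrett(1994)]{B94}
Barrett, S. (1994). Self-enforcing international environmental agreements. \emph{Oxford Economic Papers} 46, 878--894.

\bibitem[Blackwell(1962)]{Bl62}
Blackwell, D. (1962). Discrete dynamic programming. \emph{Annals of Mathematical Statistics} 33, 719--726.

\bibitem[Carraro and Siniscalco(1993)]{CS93}
Carraro, C., and Siniscalco, D. (1993). Strategies for the international protection of the environment. \emph{Journal of Public Economics} 52, 309--328.

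\bibitem[Chwe(1994)]{C94}
Chwe, M. S.-Y. (1994). Farsighted coalitional stability. \emph{Journal of Economic Theory} 63, 299--325.

\bibitem[Gomes and Jehiel(2005)]{GJ05}
Gomes, A., and Jehiel, P. (2005). Dynamic processes of social and economic interactions: on the persistence of inefficiencies. \emph{Journal of Political Economy} 113, 626--667.

\bibitem[Grabisch et~al.(2026)]{GPRZ26}
Grabisch, M., Parilina, E., Rusinowska, A., and Zaccour, G. (2026). Formation of international environmental agreements and payoff allocation. arXiv:2610.35443.

\bibitem[Harsanyi(1974)]{Har74}
Harsanyi, J. C. (1974). An equilibrium-point interpretation of stable sets and a proposed alternative definition. \emph{Management Science} 20, 1472--1495.

\bibitem[Heitzig(2011)]{H11}
Heitzig, J. (2011). Efficiency in face of externalities when binding hierarchical agreements are possible. Working paper, SSRN 1815328.

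\bibitem[Heitzig(2026)]{H26}
Heitzig, J. (2026). Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.

\bibitem[Heitzig and Kornek(2018)]{HK18}
Heitzig, J., and Kornek, U. (2018). Bottom-up linking of carbon markets under far-sighted cap coordination and reversibility. \emph{Nature Climate Change} 8, 204--209.

\bibitem[Hyndman and Ray(2007)]{HR07}
Hyndman, K., and Ray, D. (2007). Coalition formation with binding agreements. \emph{Review of Economic Studies} 74, 1125--1147.

\bibitem[Konishi and Ray(2003)]{KR03}
Konishi, H., and Ray, D. (2003). Coalition formation as a dynamic process. \emph{Journal of Economic Theory} 110, 1--41.

\bibitem[Ray and Vohra(2001)]{RV01}
Ray, D., and Vohra, R. (2001). Coalitional power and public goods. \emph{Journal of Political Economy} 109, 1355--1384.

\end{thebibliography}

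\end{document}
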